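# Two-Layer Sparse Factorization of the Fourier Transform below the Cooley–Tukey Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $N$ is a square, the Cooley–Tukey identity writes the discrete Fourier transform (DFT) of length $N$ as a product of two matrices with $2N^{3/2}$ nonzero entries in total. We show that the exponent $3/2$ is not optimal at any polynomial precision. For every $A$ there is $\varepsilon>0$ such that the DFT of every length $N$ lies within $N^{-A}$ of a product of two matrices with $O(N^{3/2-\varepsilon})$ nonzero entries. The result extends to nonuniform Fourier transforms and to all smooth oscillatory kernels. The entries of the factors can be kept below $O(N^\kappa)$ for any $\kappa>0$, and some polynomial growth is necessary. In contrast, when the entries have modulus at most one, we prove that the Cooley–Tukey factorization of length $k^J$ is the unique sparsest exact factorization into $J$ factors, with no assumption on the supports.

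## 1. Introduction

A fast algorithm for a linear transform $\mathbf Z$ can be viewed as an approximation

$$\mathbf Z\approx \mathbf X^{(J)}\cdots\mathbf X^{(1)} \tag{1.1}$$

whose cost is the total number of nonzero entries in the factors. The basic example is the DFT matrix $\mathbf F_N$. For $N=k^J$, the Cooley–Tukey algorithm [8] gives $J$ square factors with $k$ nonzero entries in each row and column. Two factors thus cost $2N^{3/2}$.

Zheng, Riccietti and Gribonval [24] study when sparsity constraints determine a factorization, with fast transforms as their motivating example. Two questions arise for the DFT. Is the Cooley–Tukey factorization the sparsest one? Does sparsity single it out when the supports are unknown? We show that the answers depend on how large the entries of the factors may be.

### 1.1. Related work

**Identifiability.** Two-layer identifiability for the DFT, under constraints that force the rank-one contributions to have disjoint supports, is treated in [15, Chapter 7] and [24]. For $J$ layers, [25] proves uniqueness when the butterfly supports are prescribed.

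**Bounded coefficients.** Following Morgenstern [17], Pudlák [19] showed by a determinant argument that the exponent $1+1/J$ is optimal for exact factorizations with bounded entries.

**Kronecker powers.** Alman [1] broke the exponent $3/2$ for the Walsh–Hadamard matrix by splitting it into low-rank and sparse parts. Alman, Guan and Padaki [2] extended this to Kronecker powers of every fixed matrix. For the powers of $\mathbf F_p$, their saving in the exponent is $\Omega(1/(p^2\log p))$; see [3, Section 1.7]. Further work on two layers appears in [3, 9, 23], and Tomar [22] proves a lower bound with exponent $(1+\sqrt2)/2$ for exact factorizations of the Walsh–Hadamard matrix. These upper bounds need many small Kronecker factors. They do not apply to $\mathbf F_N$, since the direct factors of a cyclic group have pairwise coprime orders.

**The cyclic DFT.** Dvir and Liu [11] proved that $\mathbf F_N$ is not rigid, but the rank in their decomposition is far above $\sqrt N$, which is too large for the present purpose. The improvement on $N\log N$ in [18] uses an unbounded number of layers. To our knowledge, no two-layer exponent below $3/2$ was known for $\mathbf F_N$, even for approximate factorizations. For oscillatory kernels, the corresponding benchmark is the butterfly factorization [6, 16].

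**Origin of the tools.** Interpolation on the typical range of a statistic comes from Alman and Williams [4], and its use for two-layer factorizations follows [1, 2]. The splitting over primes is due to Good [12] and is also central in [11, 18]. Low-rank corrections of Fourier matrices appear in [5, 21], and the low numerical rank of twiddle factors in [7]. Harvey and van der Hoeven [13] use an approximation to replace a DFT by one over a more convenient group.

### 1.2. Contributions

Our construction compares a loss with a gain. In base $q$, the one-dimensional Fourier kernel is a Kronecker power of $\mathbf F_q$ multiplied entrywise by a correction. At precision $N^{-A}$, the correction costs a factor $O(A\ln q)$ per digit. If $q$ is the product of the primes up to $P$, we save a factor $\exp(\Omega(P/\ln^3P))$ per digit on the Kronecker power. Since $\ln q$ is of order $P$, the gain wins once $P$ is a large constant.

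**Summary.**

1. We obtain a two-layer exponent below $3/2$ for the Fourier kernel, at every length, for arbitrary nodes and at every polynomial precision (Theorem 2.3). This is the main result.
2. We give exact factorizations of the Kronecker powers of $\mathbf F_p$ with a saving $\Omega(1/\log^3p)$ in the exponent (Theorem 3.2).
3. We extend the main result to smooth oscillatory kernels in any dimension (Theorem 5.1).
4. We prove that the $J$-layer Cooley–Tukey factorization is identifiable with unknown supports, under either of two natural constraints (Theorem 6.2).

Section 2 states the main result, and Sections 3 and 4 prove it. Section 5 treats oscillatory kernels, Section 6 treats identifiability, and Section 7 lists open questions. The longer proofs are in the appendices.

## 2. Problem formulation

### 2.1. Notations

We write $\mathrm e(z)=\exp(2\pi\mathrm iz)$ and $\mathbf F_N=(\mathrm e(xy/N))_{x,y\in\mathbb Z_N}$. The italic letter $e$ is the base of natural logarithms. The fractional part of $z$ is $\{z\}$.

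The number of nonzero entries of a matrix is $\|\cdot\|_0$, its largest entry modulus is $\|\cdot\|_{\max}$, and its Frobenius norm is $\|\cdot\|_F$. The symbols $\otimes$ and $\odot$ denote the Kronecker and entrywise products. A *kernel* is a complex matrix whose index sets may be infinite.

### 2.2. Factorizable kernels

Sparsity by row is convenient because it survives arbitrary sampling of a kernel.

**Definition 2.1.** Let $\Delta,K\ge1$. A kernel $\mathbf Z$ is *$(\Delta,K)$-factorizable* if $\mathbf Z=\mathbf X\mathbf Y^\top$, where $\mathbf X$ and $\mathbf Y$ have finitely many columns, at most $\Delta$ nonzero entries in each row, and entries of modulus at most $K$.

**Lemma 2.2.** *Let $\mathbf Z$ be $(\Delta,K)$-factorizable and $\mathbf Z'$ be $(\Delta',K')$-factorizable.*

1. *The parameters $(\Delta,K)$ are preserved by transposition, by unimodular scaling of rows and columns, and by any reindexing $(x,y)\mapsto\mathbf Z(f(x),g(y))$.*
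2. *If the index sets agree, $\mathbf Z\pm\mathbf Z'$ is $(\Delta+\Delta',\max(K,K'))$-factorizable.*
3. *The kernel $\mathbf Z\otimes\mathbf Z'$ is $(\Delta\Delta',KK')$-factorizable. So is $\mathbf Z\odot\mathbf Z'$ if the index sets agree.*
4. *A kernel made of $n\times n$ blocks, each $(\Delta,K)$-factorizable, is $(n\Delta,K)$-factorizable.*
5. *If a square matrix $\mathbf S$ has at most $\Delta$ nonzero entries per row and $\|\mathbf S\|_{\max}\le K$, then $\mathbf S\otimes\mathbf S^\top$ is $(\Delta,K)$-factorizable.*

*Proof.* For (1), exchange the factors, or scale or select their rows. For (2), concatenate the factors. For (3), take Kronecker products of the factors, and note that $\mathbf Z\odot\mathbf Z'$ is a reindexing of $\mathbf Z\otimes\mathbf Z'$. For (4), pad the factors of each block with zero rows and concatenate them; each row or column meets $n$ blocks. For (5), use $\mathbf S\otimes\mathbf S^\top=(\mathbf S\otimes\mathbf I)(\mathbf I\otimes\mathbf S)^\top$. ∎

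### 2.3. Main result

**Theorem 2.3.** *For every $\kappa\in(0,1/2]$ there are constants $c,C>0$ with the following property. Let $N\ge2$ and $A\ge16$ be real, and put*

$$\varepsilon=\frac{c}{(\ln\ln A)^3},\qquad C_A=\exp\big(C(\ln A)^2\big).$$

*There is a $(C_AN^{1/2-\varepsilon},\,C_AN^\kappa)$-factorizable kernel $\mathbf Z$ on $[0,1)\times[0,N)$ such that*

$$|\mathbf Z(s,t)-\mathrm e(st)|\le N^{-A}\qquad\text{for all }s,t.$$

Sampling at $s=x/N$ and $t=y$ gives the statement for the DFT.

**Corollary 2.4.** *With the same constants, for every integer $N\ge2$ there are matrices $\mathbf X,\mathbf Y$, with entries of modulus at most $C_AN^\kappa$, such that*

$$\|\mathbf F_N-\mathbf X\mathbf Y^\top\|_{\max}\le N^{-A},\qquad \|\mathbf X\|_0+\|\mathbf Y\|_0\le 2C_AN^{3/2-\varepsilon}.$$

**Remark 2.5.** The error in Frobenius or operator norm is at most $N^{1-A}$. Other sampling points give nonuniform Fourier transforms. Real and imaginary parts give the discrete cosine and sine transforms. The parameter $A$ may also grow with $N$. For instance, precision $\exp(-(\ln N)^{100})$ needs only $N^{3/2-\Omega(1/(\ln\ln\ln N)^3)}$ nonzero entries.

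## 3. Exact factorization of multidimensional Fourier matrices

Fix $\theta\in(0,1/4]$. Choose $\gamma\in(0,\theta/2]$ so small that $(4e/\gamma)^\gamma\le2^{\theta/2}$. Then

$$(4ep/\gamma)^\gamma\le p^\theta\qquad\text{for all }p\ge2. \tag{3.1}$$

Note that $\gamma$ does not depend on $p$.

### 3.1. One modulus

The entry of $\mathbf F_p^{\otimes M}$ at $(x,y)$ is determined by the sum of the residues $x_iy_i\bmod p$. Interpolating in this sum would require a degree proportional to $p$. We instead interpolate separately in the sum of each binary digit of the residues, which replaces $p$ by $\log p$.

**Lemma 3.1.** *Let $p\ge2$ and $M\ge1$ be integers, $b=\lceil\log_2p\rceil$ and $Q=p^M$. Then $\mathbf F_p^{\otimes M}=\mathbf L+\mathbf S$, where:*

1. *$\mathbf L$ is $(Q^\theta,Q^\theta)$-factorizable and $\|\mathbf L\|_{\max}\le Q^\theta$;*
2. *every row of $\mathbf S$ has at most $3bQ\exp(-\gamma^2M/(2b^2))$ nonzero entries.*

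The proof is in Appendix A. We now place one sparse part in each of the two layers.

**Theorem 3.2.** *Let $p\ge2$ be an integer, $b=\lceil\log_2p\rceil$, and $m$ a positive multiple of $4$. Then $\mathbf F_p^{\otimes m}$ is $(\Delta,K)$-factorizable with*

$$\Delta=p^{3+m/2}\exp\Big(-\frac{\gamma^2m}{4b^2}\Big),\qquad K=p^{1+\theta m}.$$

*Proof.* Put $M=m/2$ and $Q=p^M$. Write $\mathbf G=\mathbf F_p^{\otimes M}=\mathbf L+\mathbf S$ as in Lemma 3.1. Since $\mathbf G$ is symmetric, $\mathbf S^\top=\mathbf G-\mathbf L^\top$. Hence

$$\mathbf F_p^{\otimes m}=\mathbf G\otimes\mathbf G=\mathbf S\otimes\mathbf S^\top+\mathbf L\otimes\mathbf G+\mathbf G\otimes\mathbf L^\top-\mathbf L\otimes\mathbf L^\top. \tag{3.2}$$

Lemma 2.2(5), applied to $\mathbf F_p^{\otimes M/2}$, shows that $\mathbf G$ is $(Q^{1/2},1)$-factorizable. Let $\rho=\exp(-\gamma^2M/(2b^2))$. By Lemma 2.2, the four terms of (3.2) have parameters

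$$(3bQ\rho,\ 1+Q^\theta),\qquad(Q^{1/2+\theta},Q^\theta),\qquad(Q^{1/2+\theta},Q^\theta),\qquad(Q^{2\theta},Q^{2\theta}).$$

Each of the last three sparsities is at most $Q^{3/4}$. As $\gamma\le1/8$, we have $Q^{-1/4}\le2^{-M/4}\le\rho$. The total sparsity is therefore at most $6bQ\rho\le p^3Q\rho$. All entries are bounded by $2Q^{2\theta}\le p^{1+\theta m}$. ∎

### 3.2. Many moduli

The savings for coprime moduli multiply.

**Corollary 3.3.** *Let $q$ be the product of the primes up to $P\ge2$, and put*

$$\delta=\frac{\gamma^2}{36\ln^3P}. \tag{3.3}$$

*For every positive multiple $m$ of $4$, the matrix $\mathbf F_q^{\otimes m}$ is $(q^{3+(1/2-\delta)m},\,q^{1+\theta m})$-factorizable.*

*Proof.* By Bézout's identity there are integers $u_p$ with $1/q=\sum_{p\mid q}u_p/p$, where $p$ ranges over primes. Thus

$$\mathbf F_q^{\otimes m}(x,y)=\prod_{p\mid q}\mathbf F_p^{\otimes m}(x\bmod p,\ u_py\bmod p).$$

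Apply Theorem 3.2 to each factor, followed by Lemma 2.2(1) and (3). There are at least $\ln q/\ln P$ factors, and each has $b\le3\ln P$. The product of the exponential terms is therefore at most

$$\exp\Big(-\frac{\gamma^2m}{36\ln^2P}\cdot\frac{\ln q}{\ln P}\Big)=q^{-\delta m}.\qquad∎$$

## 4. Factorization of the one-dimensional Fourier kernel

### 4.1. Reduction to a Kronecker power

The next lemma bounds the cost of passing to digits. This cost is exponential in their number, but does not otherwise depend on the base.

**Lemma 4.1.** *Let $q\ge2$ and $m\ge1$ be integers, and let $B\ge0$. If $\mathbf F_q^{\otimes m}$ is $(\Delta,K)$-factorizable, then on $[0,1)\times[0,q^m)$ the kernel $\mathrm e(st)$ is uniformly within $\exp(-B)$ of a $(R\Delta,\,K\exp(2\pi(m+1)))$-factorizable kernel, where*

$$R=\Big(e\Big(\frac{B}{m+1}+48\Big)\Big)^{m+1}.$$

*Proof.* Write $t=\{t\}+\sum_{i=0}^{m-1}t_iq^i$ with digits $t_i\in\{0,\dots,q-1\}$. For each $i$, write $q\{q^is\}=s_i+\sigma_i$ with $s_i\in\{0,\dots,q-1\}$ and $\sigma_i\in[0,1)$. Since $t_i$ is an integer,

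$$t_iq^is\equiv t_i(s_i+\sigma_i)/q\pmod 1.$$

Summing over $i$ gives the exact identity

$$\mathrm e(st)=\mathbf F_q^{\otimes m}\big((s_i)_i,(t_i)_i\big)\cdot\mathrm e\big(\langle u(s),v(t)\rangle\big), \tag{4.1}$$

where

$$u(s)=(\sigma_0,\dots,\sigma_{m-1},s),\qquad v(t)=(t_0/q,\dots,t_{m-1}/q,\{t\}).$$

Both vectors lie in $[0,1)^{m+1}$.

Let $D=\lceil B\rceil+47(m+1)$. Replace the last factor of (4.1) by its Taylor polynomial

$$\mathbf T(s,t)=\sum_{\alpha\in\mathbb N^{m+1},\ |\alpha|<D}\frac{(2\pi\mathrm i)^{|\alpha|}u(s)^\alpha}{\alpha!}\;v(t)^\alpha.$$

The phase is real and $2\pi e^2<47$, so the error is at most

$$\frac{(2\pi(m+1))^D}{D!}\le\Big(\frac{2\pi e(m+1)}{D}\Big)^D\le\exp(-D)\le\exp(-B).$$

Since $D+m\le B+48(m+1)$, the number of terms is $\binom{D+m}{m+1}\le R$. Moreover $(2\pi)^{|\alpha|}/\alpha!\le\exp(2\pi(m+1))$. Hence $\mathbf T$ is $(R,\exp(2\pi(m+1)))$-factorizable.

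The first factor of (4.1) has modulus one, so multiplying by it preserves the error bound. Lemma 2.2(1) and (3) complete the proof. ∎

### 4.2. Proof of the main result

*Proof of Theorem 2.3.* Take $\theta=\kappa/2$ and the corresponding $\gamma$ from Section 3. Set

$$P=\max\big(P_0,(\ln A)^2\big),$$

where $P_0$ is a large constant depending only on $\kappa$. Define $q$ and $\delta$ as in Corollary 3.3.

For $P_0$ large, Chebyshev's estimates give $P/2\le\ln q\le2P$. As $\ln A\le\sqrt P$,

$$\ln\big(e(A\ln q+48)\big)\le1+\sqrt P+\ln(2P+48),\qquad \frac\delta2\ln q\ge\frac{\gamma^2P}{144\ln^3P}.$$

We can therefore choose $P_0$, independently of $A$ and $N$, so that

$$e(A\ln q+48)\le q^{\delta/2}\qquad\text{and}\qquad\exp(2\pi)\le q^\theta. \tag{4.2}$$

Let $m$ be the least positive multiple of $4$ with $q^m\ge N$. Then $q^m\le q^4N$. Apply Lemma 4.1 and Corollary 3.3 with $B=A\ln N\le Am\ln q$. The error is at most $N^{-A}$, and (4.2) gives $R\le q^{\delta(m+1)/2}$. The number of nonzero entries per row is at most

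$$q^{3+(1/2-\delta)m}\,q^{\delta(m+1)/2}\le q^4(q^m)^{(1-\delta)/2}\le q^6N^{1/2-\delta/2}.$$

The entries have modulus at most

$$q^{1+\theta m}\,q^{\theta(m+1)}\le q^2(q^m)^{2\theta}\le q^4N^\kappa.$$

Finally, $A\ge16$ gives $\ln\ln A>1$. Hence $\ln P\le(2+\ln P_0)\ln\ln A$, and so $\delta/2\ge c/(\ln\ln A)^3$ for a constant $c=c(\kappa)>0$. Also $q^6\le\exp(12P)\le\exp(12P_0(\ln A)^2)$. ∎

## 5. Oscillatory kernels

The saving does not require a bilinear phase.

**Theorem 5.1.** *Let $a$ and $\phi$ be $C^\infty$ functions on a neighborhood of $[0,1]^d\times[0,1]^d$, with $\phi$ real. Let $A>0$ and $\kappa\in(0,1/2]$. There are $\varepsilon=\varepsilon(A,\kappa)>0$ and $C=C(a,\phi,d,A,\kappa)$ with the following property. For every $\lambda\ge2$, with $N=\lambda^d$, the kernel*

$$a(x,y)\,\mathrm e\big(\lambda\phi(x,y)\big),\qquad x,y\in[0,1]^d,$$

*is uniformly within $C\lambda^{-A}$ of a $(CN^{1/2-\varepsilon},CN^\kappa)$-factorizable kernel.*

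The proof is in Appendix B. Sampling at any $O(N)$ source and target points gives a two-layer approximation with $O(N^{3/2-\varepsilon})$ nonzero entries. Neither nondegeneracy of the phase nor separation of the points is needed.

## 6. Identifiability of the Cooley–Tukey factorization

### 6.1. The size of the entries

The following standard argument shows that $N^\kappa$ cannot be replaced by $N^{o(1)}$ in Corollary 2.4, even at constant relative error.

**Proposition 6.1.** *If $\|\mathbf F_N-\mathbf X\mathbf Y^\top\|_F\le\frac12\|\mathbf F_N\|_F$ and the entries of $\mathbf X,\mathbf Y$ have modulus at most $K$, then $\|\mathbf X\|_0+\|\mathbf Y\|_0\ge N^{3/2}/K^2$.*

*Proof.* The matrix $\mathbf F_N$ has Frobenius norm $N$ and operator norm $\sqrt N$. Hence

$$\tfrac12N^2\le|\langle\mathbf F_N,\mathbf X\mathbf Y^\top\rangle|\le\sqrt N\,\|\mathbf X\|_F\|\mathbf Y\|_F\le\tfrac12\sqrt N\,K^2\big(\|\mathbf X\|_0+\|\mathbf Y\|_0\big).\qquad∎$$

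### 6.2. Uniqueness with unknown supports

By Corollary 2.4, minimizing the number of nonzero entries at a fixed polynomial precision does not return the Cooley–Tukey factors when $N$ is large. We now give two constraints under which they are the only exact solution.

Extending the convention of [24], we call two factorizations *equivalent* if they differ by permutations and nonzero scalings of the inner indices.

**Theorem 6.2.** *Let $N=k^J$ with integers $k,J\ge2$, and let $\mathbf F_N=\mathbf X^{(J)}\cdots\mathbf X^{(1)}$. Assume one of the following.*

1. *Every factor is $N\times N$ and has at most $k$ nonzero entries per row.*
2. *The factors have arbitrary inner dimensions, no zero column, entries of modulus at most one, and at most $JkN$ nonzero entries in total.*

*Then the factorization is equivalent to the radix-$k$ Cooley–Tukey factorization.*

The proof is in Appendix C. Part (2) identifies the case of equality in Pudlák's bound [19]. Excluding zero columns only removes unused inner indices.

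## 7. Conclusion

The Cooley–Tukey factorization is optimal and identifiable among exact factorizations with entries of modulus at most one. Once the entries may grow like any positive power of $N$, it is polynomially suboptimal for two-layer approximation. Three questions remain open.

**Exact factorization.** Theorem 3.2 is exact, but Lemma 4.1 is not. We do not know whether $\mathbf F_N$ has exact two-layer factorizations with $O(N^{3/2-\varepsilon})$ nonzero entries. An intermediate question is whether $\varepsilon$ in Theorem 2.3 can be made independent of $A$.

**The optimal exponent.** Our saving is very small and our constants are very large, so the construction does not give a practical algorithm. The best exponent is unknown.

**Square factors.** Our factors may have inner dimension larger than $N$. It is not known whether square factors allow a polynomial saving under a global sparsity constraint.

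## References

[1] J. Alman, *Kronecker products, low-depth circuits, and matrix rigidity*, STOC, 2021.

[2] J. Alman, Y. Guan, A. Padaki, *Smaller low-depth circuits for Kronecker powers*, SODA, 2023.

[3] J. Alman, B. Li, *Kronecker powers, orthogonal vectors, and the asymptotic spectrum*, arXiv:2509.14489.

[4] J. Alman, R. Williams, *Probabilistic rank and matrix rigidity*, STOC, 2017.

[5] C. Anderson, M. D. Dahleh, *Rapid computation of the discrete Fourier transform*, SIAM J. Sci. Comput., 1996.

[6] E. Candès, L. Demanet, L. Ying, *A fast butterfly algorithm for the computation of Fourier integral operators*, Multiscale Model. Simul., 2009.

[7] J. Chen, E. M. Stoudenmire, S. R. White, *Quantum Fourier transform has small entanglement*, PRX Quantum, 2023.

[8] J. W. Cooley, J. W. Tukey, *An algorithm for the machine calculation of complex Fourier series*, Math. Comp., 1965.

[9] *Depth-size tradeoffs for the Walsh–Hadamard transform*, arXiv:2612.27217.

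[10] D. L. Donoho, P. B. Stark, *Uncertainty principles and signal recovery*, SIAM J. Appl. Math., 1989.

[11] Z. Dvir, A. Liu, *Fourier and circulant matrices are not rigid*, Theory Comput., 2020.

[12] I. J. Good, *The interaction algorithm and practical Fourier analysis*, J. Roy. Statist. Soc. B, 1958.

[13] D. Harvey, J. van der Hoeven, *Integer multiplication in time $O(n\log n)$*, Ann. of Math., 2021.

[14] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 1963.

[15] L. Le Magoarou, *Matrices efficientes pour le traitement du signal et l'apprentissage automatique*, PhD thesis, 2016.

[16] Y. Li, H. Yang, E. R. Martin, K. L. Ho, L. Ying, *Butterfly factorization*, Multiscale Model. Simul., 2015.

[17] J. Morgenstern, *Note on a lower bound of the linear complexity of the fast Fourier transform*, J. ACM, 1973.

[18] OpenAI, *An explicit power saving for the exact discrete Fourier transform*, preprint, 2026.

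[19] P. Pudlák, *A note on the use of determinant for proving lower bounds on the size of linear circuits*, Inform. Process. Lett., 2000.

[20] C. Van Loan, *Computational Frameworks for the Fast Fourier Transform*, SIAM, 1992.

[21] D. Ruiz-Antolín, A. Townsend, *A nonuniform fast Fourier transform based on low rank approximation*, SIAM J. Sci. Comput., 2018.

[22] T. S. Tomar, *Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth*, arXiv:2612.00720.

[23] L. Ye, *New perspectives on depth-2 linear circuits*, arXiv:2612.05835.

[24] L. Zheng, E. Riccietti, R. Gribonval, *Identifiability in two-layer sparse matrix factorization*, arXiv:2110.01235.

[25] L. Zheng, E. Riccietti, R. Gribonval, *Efficient identification of butterfly sparse matrix factorizations*, SIAM J. Math. Data Sci., 2023.

## Appendix A. Proof of Lemma 3.1

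We use two standard estimates. First, for real $0<u\le n$,

$$\sum_{k\le u}\binom nk\le(en/u)^u. \tag{A.1}$$

Second, a sum $T$ of $M$ independent variables with values in $[0,1]$ satisfies $\Pr(|T-\mathbb ET|>t)\le2\exp(-2t^2/M)$ for $t\ge0$ [14].

**Construction.** For $0\le j<b$, let $\beta_j(z)$ be the $j$-th binary digit of the representative of $z\bmod p$ in $\{0,\dots,p-1\}$. For $x,y\in\mathbb Z_p^M$, put

$$T_j(x,y)=\sum_{i=1}^M\beta_j(x_iy_i),\qquad\zeta_j=\mathrm e(2^j/p).$$

Then $\mathbf F_p^{\otimes M}(x,y)=\prod_j\zeta_j^{T_j(x,y)}$.

Let $u=\gamma M/b$ and $D=\lfloor u\rfloor$. Let $\mu_j(x)$ be the mean of $T_j(x,y)$ for uniform $y$, and set $c_j(x)=\lceil\mu_j(x)-D/2\rceil$. Define

$$L_j(x,y)=\zeta_j^{c_j(x)}\sum_{k=0}^D(\zeta_j-1)^k\binom{T_j(x,y)-c_j(x)}{k},$$

where the binomial coefficient is the usual polynomial in its upper argument. Set $\mathbf L(x,y)=\prod_jL_j(x,y)$ and $\mathbf S=\mathbf F_p^{\otimes M}-\mathbf L$.

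**Sparsity of $\mathbf S$.** If $|T_j-\mu_j|\le D/2$, then $T_j-c_j\in\{0,\dots,D\}$, and the binomial theorem gives $L_j=\zeta_j^{T_j}$. So $\mathbf S(x,y)\ne0$ requires $|T_j-\mu_j|>D/2$ for some $j$.

For fixed $x$ and uniform $y$, the summands of $T_j$ are independent. By a union bound over $j$, the fraction of nonzero entries in row $x$ is at most $2b\exp(-D^2/(2M))$. Since $D^2\ge u^2-2u$ and $\gamma\le1/8$, this is at most

$$2b\exp\Big(\frac\gamma b-\frac{\gamma^2M}{2b^2}\Big)\le3b\exp\Big(-\frac{\gamma^2M}{2b^2}\Big).$$

**Entries of $\mathbf L$.** The integer $z=T_j-c_j$ lies between $-M$ and $M+D/2$. As $D\le M/8$, we have $\big|\binom zk\big|\le\binom{2M}k$ for $k\le D$. For negative $z$ this follows from $\big|\binom zk\big|=\binom{|z|+k-1}{k}$. By (A.1),

$$|L_j|\le2^u(2eM/u)^u=(4eb/\gamma)^{\gamma M/b}.$$

Multiplying over $j$, and using $b\le p$ and (3.1), gives $\|\mathbf L\|_{\max}\le Q^\theta$.

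**Factorization of $\mathbf L$.** Fix $x$. Each $L_j(x,\cdot)$ is a polynomial of degree at most $D$ in a sum of functions of single coordinates. Hence $\mathbf L(x,\cdot)$ is a linear combination of functions that each depend on at most $bD\le\gamma M$ coordinates. Its Fourier expansion on $\mathbb Z_p^M$ therefore has the form

$$\mathbf L(x,y)=\sum_{w\in W}\widehat L(x,w)\,\mathrm e(\langle w,y\rangle/p),$$

where $W$ is the set of vectors with at most $\gamma M$ nonzero coordinates. This set does not depend on $x$. By (A.1) and (3.1),

$$|W|\le(ep/\gamma)^{\gamma M}\le Q^\theta.$$

Each Fourier coefficient has modulus at most $\|\mathbf L\|_{\max}\le Q^\theta$. The expansion is thus a $(Q^\theta,Q^\theta)$-factorization. ∎

## Appendix B. Proof of Theorem 5.1

Implied constants may depend on $a,\phi,d,A,\kappa$. Put $n=\lceil\lambda^{1/3}\rceil$ and $h=1/n$, and partition $[0,1]^d$ into $n^d$ cubes of side $h$. On a pair of cubes, write $x=x_0+hu$ and $y=y_0+hv$ with $u,v\in[0,1]^d$. All estimates below are uniform over pairs of cubes.

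**Local expansion.** Fix an integer $\nu\ge3(A+1)$, so that $\lambda h^\nu\le\lambda^{-A}$. Taylor expansion to degree $\nu-1$ gives

$$\lambda\phi(x,y)=f(u)+g(v)+\langle u,w(v)\rangle+r(u,v)+O(\lambda^{-A}),$$

$$a(x,y)=\tilde a(u,v)+O(\lambda^{-A}).$$

Here $f$ and $g$ are real, and $w(v)=\lambda h^2\,\partial_x\partial_y\phi(x_0,y_0)\,v$ has size $O(\lambda^{1/3})$. The real polynomial $r$ collects the mixed terms of degree at least three. Since $\lambda h^3\le1$, both $r$ and $\tilde a$ have bounded degree and bounded coefficients. The factors $\mathrm e(f(u))$ and $\mathrm e(g(v))$ are unimodular scalings of rows and columns.

**The remainder.** For a suitable $D=O(\ln\lambda)$, the polynomial

$$\Pi=\tilde a\sum_{j<D}\frac{(2\pi\mathrm ir)^j}{j!}$$

is within $O(\lambda^{-A})$ of $\tilde a\,\mathrm e(r)$. Its degree is $O(\ln\lambda)$. The sum of the moduli of its coefficients is $O(1)$, because this norm on polynomials is submultiplicative. Grouping terms by their monomial in $u$ shows that $\Pi$ is $(O(\ln^d\lambda),O(1))$-factorizable.

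**The bilinear part.** Choose $W=C_0\lambda^{1/3}$ with $C_0\ge1$ so that $|w_i(v)|<W$ for all $i$ and $v$. Then

$$\mathrm e(u_iw_i)=\mathrm e(-Wu_i)\cdot\mathrm e\big(\tfrac{u_i}2\cdot2(w_i+W)\big).$$

The last factor is a reindexing of the Fourier kernel on $[0,1)\times[0,4W)$. Apply Theorem 2.3 with length $4W$ and precision exponent $3A+16$. It gives an approximation with error at most $\lambda^{-A}$ and parameters

$$\big(O(\lambda^{1/6-\varepsilon_0/3}),\ O(\lambda^{\kappa/3})\big),\qquad\varepsilon_0=\varepsilon_0(A,\kappa)>0.$$

**Assembly.** Multiply these $d$ approximations, the polynomial $\Pi$ and the unimodular scalings entrywise. All these kernels are bounded, so the total error on the block is $O(\lambda^{-A})$. Lemma 2.2(3) and (4), with $n^d=O(\lambda^{d/3})$ parts on each side, give row sparsity

$$O\big(\lambda^{d/3}\cdot\lambda^{d/6-d\varepsilon_0/3}\ln^d\lambda\big)=O\big(N^{1/2-\varepsilon_0/4}\big)$$

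and entries $O(N^\kappa)$. Take $\varepsilon=\varepsilon_0/4$. ∎

## Appendix C. Proof of Theorem 6.2

Consider the layered graph with an edge from level $\ell-1$ to level $\ell$ for each nonzero entry of $\mathbf X^{(\ell)}$. The inputs are at level $0$ and the outputs at level $J$.

**Counting paths.** Suppose that every row has at most $k$ nonzero entries and that no column is zero. At most $k^J=N$ paths from the inputs end at a given output. Since $\mathbf F_N$ has no zero entry, each of the $N$ inputs is joined to that output. So each input and each output are joined by exactly one path, and every non-input vertex leading to an output has exactly $k$ incoming edges. Every vertex leads to an output, because no column is zero. Thus every row has exactly $k$ nonzero entries.

**Case (1).** The factors are invertible, so the path count applies. Fix $0<\ell<J$. For a vertex $w$ at level $\ell$, let $I_w$ and $O_w$ be the sets of inputs and outputs joined to it. Then $|I_w|=k^\ell$, and the $N$ rectangles $O_w\times I_w$ partition $\mathbb Z_N^2$. Only paths through $w$ contribute to $O_w\times I_w$, so $\mathbf F_N$ has rank one on this rectangle.

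We now use the subgroup argument behind the uncertainty principle [10]. The vanishing of the $2\times2$ minors gives

$$(x-x')(y-y')\equiv0\pmod N\qquad(x,x'\in I_w,\ y,y'\in O_w).$$

Let $H$ be the subgroup generated by $I_w-I_w$. Then $I_w$ lies in a coset of $H$, and $O_w$ lies in a coset of its annihilator, which has order $N/|H|$. Hence $|I_w||O_w|\le N$. As $N$ rectangles cover $N^2$ entries, equality holds for every $w$, and both sets are full cosets.

The cyclic group $\mathbb Z_N$ has exactly one subgroup of order $k^\ell$. The rectangles are therefore exactly the products of a residue class modulo $k^\ell$ with a residue class modulo $k^{J-\ell}$.

Let $\mathbf P_\ell=\mathbf X^{(\ell)}\cdots\mathbf X^{(1)}$. Row $w$ of $\mathbf P_\ell$ vanishes outside $I_w$. On $I_w$, it is a nonzero multiple of any row of $\mathbf F_N$ indexed by $O_w$. So $\mathbf P_\ell$ is determined up to permutation and scaling of its rows. Since $\mathbf P_0=\mathbf I$, $\mathbf P_J=\mathbf F_N$ and $\mathbf X^{(\ell)}=\mathbf P_\ell\mathbf P_{\ell-1}^{-1}$, all factorizations satisfying (1) are equivalent. The Cooley–Tukey factorization is one of them [8, 20].

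**Case (2).** Put $V_0=\mathbb C^N$ and $V_\ell=\mathbf X^{(\ell)}V_{\ell-1}$. These spaces have dimension $N$. Let $d_\ell$ be the product of the singular values of the restriction $\mathbf X^{(\ell)}:V_{\ell-1}\to V_\ell$. Then $\prod_\ell d_\ell=|\det\mathbf F_N|=N^{N/2}$. Using the arithmetic–geometric mean inequality twice,

$$N=\prod_\ell d_\ell^{2/N}\le\prod_\ell\frac{\|\mathbf X^{(\ell)}|_{V_{\ell-1}}\|_F^2}{N}\le\prod_\ell\frac{\|\mathbf X^{(\ell)}\|_F^2}{N}\le\prod_\ell\frac{\|\mathbf X^{(\ell)}\|_0}{N}\le k^J=N.$$

Equality holds throughout. Thus each factor has exactly $kN$ nonzero entries, all of modulus one. It vanishes on $V_{\ell-1}^\perp$, and its singular values on $V_{\ell-1}$ all equal $\sqrt k$.

Each factor therefore has operator norm $\sqrt k$, so each of its rows has at most $k$ nonzero entries. By the path count, each row has exactly $k$. Every factor then has $N$ rows, and case (1) applies. ∎
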